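# Limits of Class-Specific Metrics: Worst-Case Error Near Chance Despite a Margin, and Exact Learning Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*—Null space classifiers, and generative classifiers in general, learn one metric per class from that class's data and assign a query to the nearest class. We study the worst-case cost of this design for two equally likely classes in a fixed feature space. Let each class have radius at most $R$, let a slab of width $\Delta$ separate them, and let $R^2/\Delta^2\le D$. Joint training reaches small error with nearly linearly many samples in $D$. We prove that, for large $D$, every pair of class-specific metrics has worst-case error at least $0.49$ with up to $\exp(cD^{1/6})$ samples per class. The failure survives limited cooperation. With polynomially many samples, a constant advantage over guessing requires $\Omega(\sqrt D/\log^3D)$ adaptive comparisons of real scores or disclosures of training samples. We also find the exact large-sample exponent. For fixed $D\ge1$ and unrestricted dimension, the minimax error of class-specific metrics with $n$ samples is $n^{-1/\lfloor D\rfloor}$, up to a logarithmic factor. If instead one class lies in a hyperplane of $\mathbb R^P$ that the other avoids, it is $n^{-1/(P-1)}$, again up to a logarithmic factor. One progressive covering algorithm attains both exponents.**

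## I. Introduction

Many classifiers are built one class at a time. Each class fits a subspace, a covariance matrix, a mixture or a density estimate to its own samples, and a query goes to the class that explains it best. Principal components null space analysis (PCNSA), due to Vaswani and Chellappa [1], measures the query in the directions along which a class varies least. Its authors point out that this metric can be evaluated without a model of the competing class. They also report that it needs more training data than discriminant analysis does.

This paper asks whether the second property is forced by the first. Any particular metric may fail because its model is too crude. We therefore allow every metric, with no limit on its form or computational cost. We also take an easy problem: two classes separated by a wide margin, with no label noise.

Our main result is that, in the worst case, no such method does appreciably better than a coin until the training set is superpolynomially large in the radius-to-margin ratio. This remains true if the classes compare a moderate number of scores or share a moderate number of examples. We then determine the exponent at which the best error eventually decays.

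### A. Related Work

The closest work is that of Goldberg [2], [3], who introduced distribution-free learning by one unsupervised learner per class. He gave algorithms for parities and for some simple geometric classes. He asked whether any concept class separates this model from ordinary PAC learning, with monomials as a candidate. Theorem 1 gives a separation for large-margin halfspaces, and gives it even for a constant advantage over guessing.

Ng and Jordan [4] and Zheng *et al.* [5] compare particular generative models with their discriminative counterparts. Our lower bounds apply to all class models at once.

Distributed learning of halfspaces is studied in [6]–[9]. We borrow from this literature the convention that one disclosed example has unit cost. The task there is to produce a whole classifier, or to test separability. Here only one query has to be labeled, and both parties see it. With unlimited data, one bit would do.

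Our main proof shows that an acceptance probability is a smooth function of one parameter and then applies a Markov-type inequality. This plan goes back to Razborov [10]. Writing a protocol as a short combination of products is the factorization norm method [11]. The correlated Gaussian pair in the last step resembles the one used for the gap Hamming problem [12]. Hermite expansions and resampling noise are standard [13]. The new ingredient is Lemma 1, which shows that resampling a few nodes of a Gaussian tree smooths a translation of all its leaves.

The algorithm follows the spirit of progressive-PCNSA [1] and multispace KL [14]. Its analysis uses Maurey's sampling argument [15], the geometric step of the perceptron proof [16], and sample compression [17].

### B. Problem Formulation

Classes $C_1$ and $C_2$ are probability distributions on $\mathbb R^P$. Learner $i$ receives a training set $S_i$ of $n$ independent samples from $C_i$. The query $\mathbf X$ is a fresh sample from a class chosen by a fair coin. We write $P_e$ for the error probability, averaged over the training sets, the query and any randomization. The letters $c$ and $C$ denote positive absolute constants.

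The pair is *$D$-separated* if there are $R$ and $\Delta$ with $R^2/\Delta^2\le D$ such that each class lies in a ball of radius $R$, and some unit vector $v$ satisfies

$$\langle v,y-y'\rangle\ge\Delta\qquad\text{for all }y\in\operatorname{supp}C_1,\ y'\in\operatorname{supp}C_2. \tag{1}$$

*1) Class-Specific Rules:* Learner $i$ computes a real number $d_i(\mathbf X)$ from $S_i$ and $\mathbf X$. Class 1 is chosen if $d_1(\mathbf X)\le d_2(\mathbf X)$. The two learners may use different measurable procedures and may share a random seed. Nearest mean, nearest subspace, nearest neighbor, quadratic discriminant and Parzen classifiers have this form. So does the likelihood ratio of any two separately fitted densities.

*2) $B$-Step Rules:* To allow cooperation, we keep a public record that initially holds $\mathbf X$ and the seed. In each step, the record determines one of two operations.

- *Comparison.* Each learner computes a real number from its training set and the record. The record is told whether the first number is at most the second.
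- *Disclosure.* One learner selects one of its samples. The index and value of that sample enter the record.

After at most $B$ steps, the decision is a function of the record. A class-specific rule has $B=1$, and one comparison can transmit an arbitrary bit.

A feature map fixed before the classes are chosen is free. A feature map learned from both classes, such as the PCA step of [1], is covered only if it can be implemented within the $B$ steps.

### C. Paper Organization

Section II describes the progressive covering algorithm. Section III states the error bounds, beginning with the main theorem. Section IV compares them with joint training, and Section V lists what remains open. The proofs are in the Appendix.

## II. Progressive Covering

The algorithm covers a class by small models first and by larger models afterwards. The distance of a query from the class is the level of the smallest retained model that contains it.

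### A. Assumptions

Fix integers $q,s\ge1$. For each level $k=0,\dots,q$ and each $s$-tuple $\tau$ of points, let $F_k(\tau)$ be a set, called a model. Tuples may contain repetitions. Let $A$ and $A'$ be sets that carry the two classes. The first two conditions are required for both orders of $A$ and $A'$.

1) If $\tau$ is drawn from $A'$, then $F_0(\tau)$ does not meet $A$.
2) If $\tau$ is drawn from $A'$ and $k\ge1$, then every nonempty finite $W\subseteq A\cap F_k(\tau)$ lies in $F_{k-1}(\tau')$ for some $\tau'$ drawn from $W$.
3) For at least one of $A$ and $A'$, every nonempty finite subset $W$ lies in $F_q(\tau)$ for some $\tau$ drawn from $W$.

Assumption 2 says that a class occupies only a lower-level part of any model fitted to its competitor. The Appendix verifies the assumptions for balls and for affine subspaces.

### B. Algorithm

Each class runs the following steps on its own data. Put $m=\lfloor n/2\rfloor$ and $b=m^{1/q}$, and take disjoint subsamples $S'$ and $S''$ of size $m$.

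1) **Lowest Level**: Retain $F_0(\tau)$ for every $\tau$ drawn from $S'$. Mark the points of $S''$ that these models contain.
2) **Intermediate Levels**: Take $k=1,\dots,q-1$ in turn. While some $F_k(\tau)$, with $\tau$ drawn from $S''$, contains at least $b^k$ unmarked points, retain it and mark those points.
3) **Top Level**: If some $F_q(\tau)$, with $\tau$ drawn from $S''$, contains all of $S''$, retain one such model and set the default value to $q+2$. Otherwise set the default value to $q+1$.
4) **Classification**: Let $d_i(\mathbf X)$ be the lowest level of a retained model containing $\mathbf X$. If there is none, use the default value.

The searches are exhaustive. The algorithm is intended to establish the statistical rate, and we make no claim of computational efficiency.

## III. Two Class Classification Error Probability

### A. Error Near Chance Despite a Margin

*Theorem 1:* Let $D\ge2$, and let $n,B\ge1$ be integers. There is a dimension $P\le CD\log(nD)$ in which every $B$-step rule has, on some $D$-separated pair of classes,

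$$P_e\ \ge\ \frac12-C\left(\frac{B^2\log^6(nD)}{D}\right)^{1/4}. \tag{2}$$

In particular, for large $D$, every class-specific rule has worst-case error at least $0.49$ whenever $n\le\exp(cD^{1/6})$.

*Proof:* See Appendix.

The hard classes are two nearly identical hierarchies of clusters, displaced from each other by a vector $w$. The displacement is long enough to separate them, and the query's label is the sign of its component along $w$.

In high dimension, a very small change of $w$ in the direction of the query reverses this sign. A successful rule must therefore locate one class relative to the other very precisely. To prevent this, we redraw a small fraction of the clusters at every scale in one of the classes. Neither learner knows which clusters were redrawn.

### B. Exact Exponent Under a Margin

*Theorem 2:* Let $D\ge1$, $q=\lfloor D\rfloor$ and $n\ge2$. Then

$$\frac{n^{-1/q}}{1024(q+1)}\ \le\ \inf\,\sup P_e\ \le\ \frac{Cq^5}{(q+1-D)^2}\;n^{-1/q}\log n. \tag{3}$$

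The infimum is over class-specific rules, and the supremum is over $D$-separated pairs in all finite dimensions. Progressive covering by balls attains the upper bound.

*Proof:* See Appendix.

The optimal exponent is thus a step function of the margin. It drops each time $R^2/\Delta^2$ reaches an integer.

### C. Exact Exponent for a One-Sided Null Space

*Theorem 3:* Let $P\ge2$ and $n\ge2$. Consider all pairs in $\mathbb R^P$ for which some affine hyperplane has probability one under one class and zero under the other. The learners are not told which class is which. Over class-specific rules and such pairs,

$$\frac{n^{-1/(P-1)}}{1024P}\ \le\ \inf\,\sup P_e\ \le\ CP^2\,n^{-1/(P-1)}\log n. \tag{4}$$

Progressive covering by affine subspaces attains the upper bound.

*Proof:* See Appendix.

## IV. Comparison With Joint Training

### A. Comparing Size of Training Data

The perceptron can be run as a $B$-step rule. Start with $v=0$ and compare $\min_{S_1}\langle v,\cdot\rangle$ with $\max_{S_2}\langle v,\cdot\rangle$. If the first is not larger, disclose the two extreme samples, add their difference to $v$, and repeat. Finally, choose class 1 if $\langle v,\mathbf X\rangle\ge\min_{S_1}\langle v,\cdot\rangle$.

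Let $\Delta_*\ge\Delta$ be the distance between the convex hulls of the training sets. Every difference has norm at most $4R+\Delta_*$, so for $D\ge1$ there are at most $25D$ updates [16]. The classifier is consistent with the training data and is determined by $O(D)$ samples. Its error is therefore $O(D\log n/n)$ [17].

Thus nearly linearly many samples in $D$ suffice for joint training. By Theorem 1, class-specific training needs $\exp(\Omega(D^{1/6}))$ samples merely to reach error $0.49$. For fixed $D$ and $\varepsilon\to0$, Theorem 2 gives sample size $\varepsilon^{-\lfloor D\rfloor+o(1)}$ for class-specific rules, whereas $\varepsilon^{-1+o(1)}$ suffices jointly.

### B. Comparing the Amount of Cooperation

The perceptron uses $O(D)$ steps. If $n$ is polynomial in $D$, then (2) shows that $\Omega(\sqrt D/\log^3D)$ steps are needed for any constant advantage over guessing.

This limits the usual repairs. A threshold on $d_1-d_2$ can be tuned on $m$ disclosed examples in $O(m\log m)$ steps, because ordering two values of $d_1-d_2$ is one comparison. Likewise, once the feature space is fixed, two-class progressive-PCNSA uses a constant number of comparisons for each null space dimension it tries. Neither repair helps in the worst case while the number of steps stays below the bound.

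### C. Discussion

The analysis in [1] assumes that *each* class is separated from its competitor within its own null space. Theorem 3 shows why this symmetry matters. Suppose each class lies in a hyperplane that the other avoids. Then testing membership in the affine hull of $S_i$ has error at most $P/(n+1)$, since at most $P$ of $n+1$ points in a hyperplane lie outside the affine hull of the rest. If only one class is guaranteed such a hyperplane, the best exponent falls from $1$ to $1/(P-1)$.

All our lower bounds are worst-case statements. The hard classes depend on $n$ and are not single Gaussians, so there is no conflict with the Gaussian error bounds of [1].

## V. Conclusions and Future Directions

Training each class separately has a statistical cost that no choice of class model removes. On worst-case data with a margin, the error stays near one half for a stretched-exponential number of samples. It eventually decays with exponent exactly $1/\lfloor D\rfloor$.

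Two quantitative gaps remain. The sample size for a fixed error below one half lies between $\exp(\Omega(D^{1/6}))$ and $\exp(O(D\log D))$. With polynomially many samples, the number of steps needed lies between $\sqrt D/\log^3D$ and $D$, up to constants. It would also be useful to know how much a PCA step on the pooled data can recover.

## Appendix
## Proofs for Section III

We first prove the smoothing lemma on which Theorem 1 rests.

*Lemma 1:* Consider a finite forest with $r\ge1$ roots in which each node has at most two children. Give the nodes independent vectors $\xi_v\sim\mathcal N(0,\gamma_v^2I_P)$ with $\gamma_v\ge\gamma>0$. For each leaf $a$, let $Y_a$ be the sum of the $\xi_v$ on the path from its root to $a$, inclusive.

Form $\xi'$ by replacing $\xi_v$ with an independent copy. Do this at every leaf, and independently with probability $\eta\in(0,1)$ at every other node. Let $F,G$ be measurable with $|F|,|G|\le1$, let $e$ be a unit vector, and put

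$$\psi(t)=\mathbb E\big[F\big((Y_a+te)_a\big)\,G(\xi')\big].$$

Then $\psi$ is smooth, and for all $t$ and all $j\ge0$,

$$|\psi^{(j)}(t)|\le j!\,(\gamma\eta)^{-j}(1-\eta)^{-r}. \tag{5}$$

*Proof of Lemma 1*

We may assume that $F$ has bounded derivatives of all orders. Indeed, $(Y_a)_a$ has a density, so Gaussian mollifications of $F$ give functions that converge pointwise to $\psi$. The bounds (5) pass to the limit by the Arzelà–Ascoli theorem. After translating $F$ and rotating, we may also take $t=0$ and take $e$ to be the first coordinate vector.

Expand functions of $\xi$ in the orthonormal Hermite basis, indexed by $\alpha=(\alpha_v)$ with $\alpha_v\in\mathbb N^P$. Call $v$ *active* if $\alpha_v\ne0$. Define the *size* $|\alpha|$ as the number of active nonleaf nodes plus the total degree at the leaves. Put

$$\|H\|_k^2=\sum_{|\alpha|=k}\widehat H(\alpha)^2 .$$

Resampling acts diagonally in this basis. Its eigenvalue at $\alpha$ is zero if a leaf is active and is $(1-\eta)^{|\alpha|}$ otherwise. Let $\mathcal D$ denote differentiation under a common shift of all the $Y_a$ in direction $e$. Then

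$$|\psi^{(j)}(0)|\le\sum_{k\ge0}(1-\eta)^k\,\|\mathcal D^jF\|_k\,\|G\|_k. \tag{6}$$

A *cut* is a set of nodes that meets each root-to-leaf path exactly once. Adding $te$ to $\xi_v$ at all nodes of a cut adds $te$ to every $Y_a$. Hence, for any smooth function $H$ of $(Y_a)_a$ and for *every* cut $\Gamma$,

$$\mathcal DH=\sum_{v\in\Gamma}\frac{\partial H}{\partial\xi_{v,1}}. \tag{7}$$

We use a different cut for each Hermite coefficient. Given $\alpha$ of size $k$, follow each path from its root and stop at the first node that is inactive or is a leaf. Call the resulting cut $\Gamma(\alpha)$. It arises from the $r$ roots by repeatedly replacing an active nonleaf node with its children. Each replacement adds at most one element, so

$$\sum_{v\in\Gamma(\alpha)}(\alpha_{v,1}+1)\le r+k. \tag{8}$$

Let $\alpha+1_v$ denote the index with $\alpha_{v,1}$ increased by one. By (7),

$$\widehat{\mathcal DH}(\alpha)=\sum_{v\in\Gamma(\alpha)}\gamma_v^{-1}\sqrt{\alpha_{v,1}+1}\;\widehat H(\alpha+1_v).$$

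Each index $\alpha+1_v$ in this sum has size exactly $k+1$. A given index of size $k+1$ has at most $k+1$ active nodes, so it arises from at most $k+1\le r+k$ pairs $(\alpha,v)$. Cauchy–Schwarz and (8) now give

$$\|\mathcal DH\|_k\le\gamma^{-1}(r+k)\,\|H\|_{k+1}.$$

Since $\mathcal DH$ is again a function of $(Y_a)_a$, we can iterate:

$$\|\mathcal D^jF\|_k\le\gamma^{-j}j!\binom{r+k+j-1}{j}\|F\|_{k+j}\le j!\,(\gamma\eta)^{-j}(1-\eta)^{-r-k}\|F\|_{k+j}.$$

The last step bounds one term of the binomial series for $(1-\eta)^{-r-k}$ by its sum. Substitute this into (6) and use $\sum_k\|F\|_{k+j}\|G\|_k\le1$. This proves (5). ∎

*Proof of Theorem 1*

Put $L=\lceil2\log_2(nD)\rceil+2$. We may assume that $D\ge1200$ and $B^2L^6\le D$, since otherwise (2) is trivial for a large enough $C$. Set

$$P=L\lfloor D/3\rfloor,\qquad \sigma^2=\frac{400L}{P}\le1,\qquad \eta=\Big(\frac{BL}{\sqrt D}\Big)^{1/2}\le\frac1L. \tag{9}$$

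We construct a random pair of classes and bound the average error. It suffices to do so for each value of the seed, so we take the rule to be deterministic.

*1) The classes.* Take a complete binary tree of depth $L$. Its root carries no vector. Give the nodes at depths $1,\dots,L-1$ independent vectors $\xi^1_v\sim\mathcal N(0,L^{-1}I_P)$, and give the leaves independent vectors $\xi^1_v\sim\mathcal N(0,I_P)$.

Form $\xi^2$ from $\xi^1$ by the resampling of Lemma 1. Let $Y^i_a$ be the sum of $\xi^i$ along the path to leaf $a$. Independently draw $w\sim\mathcal N(0,\sigma^2I_P)$, and put $c_1=w/2$ and $c_2=-w/2$.

A sample of class $i$ is obtained by choosing a uniform leaf $a$ and quantizing $c_i+Y^i_a$. Quantization moves each coordinate to the nearest multiple of $P^{-1/2}$ in $[-5\sqrt P,5\sqrt P]$.

Each $Y_a^i$ is a spherical Gaussian with coordinate variance at most 2, and it is independent of $w$. Also $P\ge400L$. Gaussian tail bounds and a union bound over the $2^{L+1}$ points show that, except with probability $O(2^{-L})$,

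$$10\sqrt L\le\|w\|\le40\sqrt L,\qquad \|Y^i_a\|\le2\sqrt{2P},\qquad \Big|\Big\langle Y^i_a,\frac{w}{\|w\|}\Big\rangle\Big|\le3\sqrt L$$

for all $i$ and $a$. On this event, quantization moves each point by at most $1/2$. Both classes then lie in the ball of radius $5\sqrt P$ about the origin, and (1) holds with $\Delta=3\sqrt L$. Since $25P/(9L)\le D$, the pair is $D$-separated.

We do not condition on this event. Its failure probability is subtracted at the end.

*2) Fixing the query.* Except with probability $D^{-2}+\eta L$, the $2n+1$ chosen leaves are distinct and no proper ancestor of the query's leaf was resampled. This event is independent of $w$ and of the query's label. Condition on it, on the chosen leaves, and on the vectors at those ancestors.

Before quantization, the query is now a fixed vector plus

$$u=\pm w/2+\zeta,\qquad \zeta\sim\mathcal N(0,I_P). \tag{10}$$

The plus sign corresponds to class 1. The fixed vector is the same for both labels, and the leaf vector $\zeta$ occurs in no training sample.

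Fix $u$, and hence the query. For arbitrary centers $c_1,c_2$, let $\Phi(c_1,c_2)$ be the probability, over the remaining node vectors, that the rule chooses class 1. We will show that $\Phi$ is Lipschitz in each argument with constant

$$\Lambda=O\big(BL^{3/2}/\eta\big), \tag{11}$$

uniformly in everything that has been fixed.

*3) Decomposing the rule.* Pad the rule to exactly $B$ steps. Its *history* lists the outcome of each comparison and the index of each disclosed sample. There are at most $(2n+2)^B$ histories.

Fix one history. It specifies a set of at most $B$ sample indices. Condition on the vectors of both classes at the proper ancestors of those samples' leaves, and then on those samples' unquantized positions $y$. We do not condition on the history occurring.

Delete from the tree the paths to these leaves and to the query's leaf. What remains is a forest with at most $(B+1)L$ roots. Its vectors still have the joint law in Lemma 1, with $\gamma=L^{-1/2}$. Before quantization, each remaining sample of class $i$ equals $c_i$, plus a fixed vector, plus its path sum in this forest.

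Consider the indicator that this history occurs and class 1 is chosen. It is a product of an indicator depending on $S_1$, an indicator depending on $S_2$, and at most $B$ comparison indicators.

A quantized training set has at most $N=(10P+1)^{Pn}$ possible values. In any one comparison, we may therefore replace the two real numbers by their ranks $f(S_1)$ and $g(S_2)$ among at most $2N$ values. Write the ranks with $J=\lceil\log_2(2N)\rceil$ bits, most significant first. Then

$$\mathbf 1\{f>g\}=\sum_{i=1}^J\mathbb E_h\Big[\big(h(f_{<i})\,\mathbf 1\{f_i=1\}\big)\big(h(g_{<i})\,\mathbf 1\{g_i=0\}\big)\Big], \tag{12}$$

where $h$ assigns independent random signs to binary strings. The complementary indicator needs one more term.

The whole indicator is thus a sum of at most $(J+1)^B$ averages of products $F(S_1)G(S_2)$ with $|F|,|G|\le1$.

*4) The Lipschitz bound.* Replace $c_1$ by $c_1+te$, where $e$ is a unit vector, and put $\rho=\eta/\sqrt L\le1/2$. For fixed $y$, Lemma 1 bounds the $j$th derivative in $t$ of the conditional expectation of the indicator by

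$$(J+1)^B(1-\eta)^{-(B+1)L}\,j!\,\rho^{-j}.$$

The density $p_t(y)$ of the specified positions also depends on $t$. It is a Gaussian density with identity covariance, whose mean moves at speed at most $\sqrt B$. Hence

$$\int|\partial_t^{\,i}p_t(y)|\,dy\le\sqrt{B^i\,i!}\le e^{B/2}\,i!.$$

Apply Leibniz's rule, integrate out the conditioning of step 3, and sum over histories. For $\varphi(t)=\Phi(c_1+te,c_2)$ this gives

$$\|\varphi^{(j)}\|_\infty\le K\,j!\,\rho^{-j},\qquad K=2e^{B/2}(2n+2)^B(J+1)^B(1-\eta)^{-(B+1)L}. \tag{13}$$

By (9), $\ln K=O(BL)$.

The factor $K$ is large, but $\varphi$ is a probability, so $\|\varphi\|_\infty\le1$. The Landau–Kolmogorov inequality [18] states that a bounded smooth function on $\mathbb R$ satisfies, for every $j\ge2$,

$$\|\varphi'\|_\infty\le2\,\|\varphi\|_\infty^{1-1/j}\,\|\varphi^{(j)}\|_\infty^{1/j}.$$

With $j=\lceil\ln K\rceil$, (13) yields $\|\varphi'\|_\infty\le6j/\rho$. This is (11) for $c_1$. The pair $(\xi^1,\xi^2)$ is exchangeable, so the same argument applies to $c_2$.

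*5) Exchanging the labels.* By (10), $u$ has law $\mathcal N(0,(1+\sigma^2/4)I_P)$ under both labels. Given $u$ and the label, we can write

$$w=\pm\beta u+w_0,\qquad \beta=\frac{\sigma^2/2}{1+\sigma^2/4},$$

where $w_0$ is Gaussian and independent of both $u$ and the label.

Couple the two labels by using the same $u$ and $w_0$. The query is unchanged, and each center moves by $\beta\|u\|$. By (11), the two probabilities of choosing class 1 differ by at most

$$2\Lambda\beta\,\mathbb E\|u\|\le\Lambda\sigma^2\sqrt P=O\Big(\frac{BL^2}{\eta\sqrt D}\Big)=O(\eta L).$$

Add the failure probabilities from steps 1 and 2. Some $D$-separated pair then has $P_e\ge1/2-O(\eta L+D^{-2})$. Since $\eta L=(B^2L^6/D)^{1/4}$, this proves (2). ∎

Theorems 2 and 3 share an upper bound and a lower bound, which we prove next.

*Lemma 2:* Under the assumptions of Section II-A, progressive covering has $P_e\le Csq\,n^{-1/q}\log n$ for $n\ge2$.

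*Proof of Lemma 2*

By symmetry, consider a query from class 1, carried by $A$, and count ties as errors. Condition on $S_2$. Class 2 retains at most $m/b^k$ models at each level $k=1,\dots,q$. We may assume that $sq/b\le1/2$, since otherwise the bound is trivial.

Assumption 1 excludes $d_2(\mathbf X)=0$.

Next, fix a level-1 model $F$ of class 2. Consider the $m+1$ exchangeable points consisting of $S'_1$ and $\mathbf X$. By Assumption 2, those lying in $F$ are covered by a level-0 model built from at most $s$ of them. Hence

$$\Pr\{\mathbf X\in F,\ d_1(\mathbf X)>0\}\le\frac{s}{m+1}.$$

Summing over $F$, errors with $d_2(\mathbf X)=1$ have probability at most $s/b$.

Now condition also on $S_1'$, and let

$$E=\{x\in A:\ d_1(x)\ge d_2(x)\ge2\}.$$

We count the points of $S_1''$ in $E$.

- Suppose $d_2(x)=k\le q$. Then $x$ was unmarked after level $k-1$ and lies in a level-$k$ model of class 2. Each such model contains fewer than $b^{k-1}$ of these points. Otherwise Assumption 2 would have supplied another model at level $k-1$. This case contributes at most $m/b$ points for each $k$.
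- Suppose $d_2(x)=q+1$. Then class 2 has no top-level model. By Assumption 3, class 1 has one, so $d_1\le q$ on $S_1''$. This case contributes nothing.
- The case $d_2(x)=q+2$ also contributes nothing, since $d_1\le q+1$ on $S_1''$.

Thus $E$ contains at most $h=qm/b$ points of $S''_1$.

Moreover, $E$ is determined by the list of models that class 1 retains at positive levels. This list has at most $h$ entries, each consisting of a level and $s$ sample indices. There are at most $(1+qm^s)^h$ such lists.

For a fixed list, the set it describes is independent of at least $m-sh\ge m/2$ of the samples. If that set has probability at least $p\ge4h/m$, Chernoff's bound shows that it contains at most $h$ of those samples with probability at most $e^{-mp/16}$. Take $p=C(sh/m)\log n$ and sum over lists. The expected probability of $E$ is then $O(sq\log n/b)$, which proves the lemma. ∎

*Lemma 3:* Let $q,n\ge1$. There is an integer $M$ such that every class-specific rule on $\{1,\dots,M\}^{q+1}$ has

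$$P_e\ge\frac{n^{-1/q}}{1024(q+1)}$$

on some pair with the following property: one class is constant in some coordinate, and the other class never takes that value there. Each class in this pair has a constant coordinate.

*Proof of Lemma 3*

Put $T=2(q+1)$, $b=\lceil(8Tn)^{1/q}\rceil$ and $M=8Tb^q$. A *table of depth $k$* is a map $\{1,\dots,b\}^k\to\{1,\dots,M\}$.

Take $q+1$ tables $g_j$ whose depths $k_j$ are a permutation of $0,\dots,q$. They define a class, namely the law of $(g_j(z_1,\dots,z_{k_j}))_j$ for a uniform address $z\in\{1,\dots,b\}^q$.

The *successor* of this class is obtained by two changes.

- Each table $g$ of positive depth is replaced by $g(1,\cdot)$, whose depth is one less.
- The table of depth zero is replaced by a fresh table of depth $q$ with independent uniform entries.

Except with probability $b^q/M=1/(8T)$, the fresh table avoids the old constant. The class and its successor then have the required property.

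Let $Q_0$ have independent uniform entries, and let $x$ be its point with address $(1,\dots,1)$. Form $Q_{t+1}$ from the successor of $Q_t$ by overwriting the all-ones entry of the fresh table with the corresponding coordinate of $x$.

Then $x$ is the all-ones point of every $Q_t$, and each $Q_t$ has independent uniform entries. After $q+1$ steps, every table has been replaced and the depths have returned to their starting values. Hence $Q_0$ and $Q_T$ are independent and identically distributed given $x$.

Draw $n$ samples from each $Q_t$. Let $V_t$ be the distance assigned to $x$ by learner 1 if $t$ is even, and by learner 2 if $t$ is odd. Use one seed throughout.

If the rule prefers $Q_t$ to $Q_{t+1}$ for every $t<T$, then

$$V_0\le V_1<V_2\le\cdots<V_T.$$

Given $x$ and the seed, $V_0$ and $V_T$ are independent and identically distributed. This chain of inequalities therefore has probability at most $1/2$. So for some $t$, the rule prefers $Q_{t+1}$ with probability at least $1/(2T)$.

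Undo the overwriting at that step. This changes the samples of $Q_{t+1}$ with probability at most $n/b^q\le1/(8T)$. Thus, with probability at least $1/(4T)$, the class $Q_t$ and its successor have the required property and $x$ is misclassified.

Relabeling the letters in address positions $2,\dots,q$ shows that the same bound holds for every address with $z_1=1$. These addresses have total probability $1/b$ under $Q_t$. Some pair with the required property therefore has $P_e\ge1/(8Tb)$. Since $b\le64n^{1/q}$, the lemma follows. ∎

*Proof of Theorem 2*

For the lower bound, map each $y$ in Lemma 3 to $\sum_je_{j,y_j}$, where the vectors $e_{j,a}$ are orthonormal. Each class lies within distance $\sqrt q$ of the basis vector given by its constant coordinate. The separating coordinate value gives (1) with $\Delta=1$. Since $q\le D$, the pair is $D$-separated.

For the upper bound, we describe the rule first with a known scale $\Delta=1$, so that $R^2\le D$. Put

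$$\delta=\frac{q+1-D}{q+2},\qquad r_k=(k+1)(1-\delta),\qquad s=\Big\lceil\frac{9(q+1)^2}{\delta^2}\Big\rceil.$$

Let $F_k(\tau)$ be the closed ball of squared radius $r_k$ about the mean of $\tau$.

We use the following form of Maurey's argument. Suppose that a finite set $W$ lies in a ball of squared radius $r\le q+1$. Projecting the center onto the convex hull of $W$ increases no distance to a point of $W$. Write the new center as a convex combination of $W$, and sample $s$ points with those weights. Their mean has expected squared distance at most $r/s$ from the center. So some $s$-tuple from $W$ has a mean whose squared distance from every point of $W$ is at most

$$r(1+s^{-1/2})^2\le r+\delta. \tag{14}$$

Assumption 1 holds because the mean of a tuple from one class is at distance at least 1 from the other class, while $r_0<1$.

For Assumption 2, let $z$ be the mean of a tuple from $A'$. Orient $v$ in (1) so that $\langle v,y-z\rangle\ge1$ for $y\in A$. For $y\in A\cap F_k(\tau)$,

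$$\|y-z-v\|^2=\|y-z\|^2-2\langle v,y-z\rangle+1\le r_k-1.$$

Now apply (14), noting that $r_k-1+\delta=r_{k-1}$.

Assumption 3 follows from (14) and $D+\delta=r_q$. Lemma 2 gives the upper bound in (3).

This rule uses the scale $\Delta$ as well as the ratio $D$. The statement of Theorem 2 does not make this explicit, so we record the restriction here: the minimax problem in (3), and in the abstract, is the one in which the bounds $R$ and $\Delta$ are given to both learners. The lower bounds of Theorems 1 and 2 hold with this knowledge, since each construction uses a fixed scale. ∎

*Proof of Theorem 3*

The lower bound is Lemma 3 with $q=P-1$, since a constant coordinate defines an affine hyperplane.

For the upper bound, take $q=P-1$ and $s=P$. Let $F_k(\tau)$ be the affine hull of $\tau$ if its dimension is at most $k$, and let it be empty otherwise. The two classes are carried by the hyperplane $H$ and by its complement.

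Assumption 1 is immediate, and Assumption 3 holds for $H$. For Assumption 2, a hull of points in $H$ does not meet the complement of $H$. A hull of points outside $H$ meets $H$, if at all, in an affine subspace of strictly smaller dimension. Any finite subset of that intersection lies in the hull of at most $P$ of its own points. Lemma 2 gives the upper bound in (4). ∎
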